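\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumerate,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{The optimal convergence rate for $1/4$-approximate maximization of a DR-submodular function over a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a non-monotone $L$-smooth DR-submodular function and a convex subset of $[0,1]^n$ containing the origin, \citet{dlwxz} obtain the approximation ratio $1/4$ with additive error $O(nL/\ln^2T)$ in $T$ Frank-Wolfe iterations. Later work shows that the ratio is optimal and lowers the error to $O(LD^2/T)$, where $D\le\sqrt n$ is the diameter of the set. We give a deterministic algorithm with ratio $1/4$ and error $O(L\min\{n/T^2,D^2/T\})$, using at most $T$ linear maximizations and $T$ gradients at feasible points. The worst-case number of oracle calls for error $\varepsilon$ thus falls from $O(nL/\varepsilon)$ to $O(\sqrt{nL/\varepsilon})$. If the gradient is Lipschitz only on the feasible set, the same algorithm has error $O(L\min\{D\sqrt n/T^{3/2},D^2/T\})$. For $n\ge64T$, both bounds are optimal up to a constant factor among all randomized algorithms that make $T$ linear maximizations.
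\end{abstract}

\section{Introduction}
This paper concerns the optimization problem
\[
x^*\in\arg\max_{x\in P}F(x)
\]
under the following hypotheses.
\begin{enumerate}[(i)]
\item $P\subseteq[0,1]^n$ is compact and convex, contains $\zero$, and has Euclidean diameter at most $D$, where $D\le\sqrt n$.
\item $F:[0,1]^n\to\mathbb R$ is non-negative, continuously differentiable and DR-submodular:
\[
x\le y\ \Longrightarrow\ \nabla F(x)\ge\nabla F(y).
\]
\item $F$ is $L$-smooth, meaning that $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ holds either
\begin{enumerate}[(a)]
\item for all $x,y\in[0,1]^n$, or
\item only for all $x,y\in P$.
\end{enumerate}
\item An algorithm may evaluate $F$ and $\nabla F$ at points of $P$. It accesses $P$ through an oracle that returns a maximizer of a given linear function.
\end{enumerate}
Version (iii-a) is the usual one \citep{mf,pqa}. The weaker version (iii-b) is the one stated by \citet{dlwxz}. We assume neither that $F$ is monotone nor that $P$ is down-closed.

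Guarantees for this problem have the form
\[
F(x)\ge\alpha F(x^*)-\beta,
\]
with an approximation ratio $\alpha$ and a convergence rate $\beta$ that depends on the number $T$ of oracle calls. \citet{durr} obtained $\alpha=1/(3\sqrt3)$, and \citet{dlwxz} raised the ratio at the same rate:
\[
\alpha=\frac14,\qquad \beta=O\left(\frac{nL}{\ln^2T}\right).
\]
\citet{du} then gave a polynomial-time algorithm with
\begin{equation}\label{eq:known}
\alpha=\frac14,\qquad \beta=O\left(\frac{LD^2}{T}\right)=O\left(\frac{nL}{T}\right);
\end{equation}
see also \citet{mf} and \citet{pqa}. \citet{mf} proved that no sub-exponential algorithm attains a constant ratio above $1/4$. The larger ratios found recently \citep{bf,ad,chen} require $P$ to be down-closed. What remains open in the guarantee is therefore $\beta$, and (\ref{eq:known}) is the best rate we know of for the oracles in (iv).

We determine the optimal rate. Under (iii-a), our algorithm achieves
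\begin{equation}\label{eq:maina}
\alpha=\frac14,\qquad \beta=O\left(L\min\left\{\frac{n}{T^2},\frac{D^2}{T}\right\}\right).
\end{equation}
Under (iii-b), it achieves
\begin{equation}\label{eq:mainb}
\alpha=\frac14,\qquad \beta=O\left(L\min\left\{\frac{D\sqrt n}{T^{3/2}},\frac{D^2}{T}\right\}\right).
\end{equation}
Up to constant factors, both rates are at least as good as (\ref{eq:known}), and both are of smaller order once $T\gg n/D^2$. Error $\varepsilon$ takes $O(\sqrt{nL/\varepsilon})$ calls in the first case and $O((nL/\varepsilon)^{2/3})$ calls in the second. The earlier worst-case counts are $e^{O(\sqrt{nL/\varepsilon})}$ \citep{dlwxz} and $O(nL/\varepsilon)$ \citep{du}. We also prove lower bounds that match (\ref{eq:maina}) and (\ref{eq:mainb}) for all $L$, $D$ and $n\ge 64T$.

The idea is as follows. The usual analysis loses $O(L\eta^2D^2)$ in every step of length $\eta$. If the gradient is taken at a point that dominates the end of the step, the DR property shows that nothing is lost. A slightly inflated copy of the iterate dominates the end of the step in all coordinates except those that are still tiny, and a coordinate can grow only a little while it is tiny. The total loss is then of order $nL\eta^2$. The difficulty is to use inflated points without lowering the ratio. We do this with a family of Lyapunov functions that each involve two scales, and we pass the weight from one to the next until no inflation remains.

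Several ingredients come from earlier work. The additive update is that of the continuous greedy algorithm \citep{ccpv,bian}. The analysis by Lyapunov functions follows \citet{dlwxz} and \citet{du}. Mixtures of gradients at rescaled points are used in non-oblivious methods \citep{fw,zhang}, where they serve to improve the ratio. Our lower bound builds on the sparsity argument for the simplex \citep{jaggi,lan}.

Section~\ref{sec:alg} describes the algorithm and proves (\ref{eq:maina}) and (\ref{eq:mainb}). Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:con} treats sets that do not contain the origin and states two open questions.

\section{The multi-scale Frank-Wolfe algorithm}\label{sec:alg}

The algorithm runs from time $0$ to time $1-\mu$, where $0<\mu\le1/2$. The main theorem uses $\mu=1/2$; other values are needed only in Section~\ref{sec:con}. Fix an integer $J$ with $16^J\ge8/\mu$, and put $K=64^J$. Define the scales
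\[
s_j=1+2\mu\sum_{i=j+1}^{J}32^{-i},\qquad j=0,\ldots,J+1,
\]
so that $s_0>s_1>\cdots>s_J=s_{J+1}=1$. We call the indices $j=0,\ldots,J$ \emph{levels}.

Time is divided into phases $p=1,\ldots,J$. Phase $p$ has length $\ell_p$ and consists of $T_p$ iterations of step size $h_p$:
\[
\ell_p=Z\,16^{-p},\qquad T_p=\frac{K}{2^p},\qquad h_p=\frac{\ell_p}{T_p}.
\]
Here $Z$ is chosen so that $\sum_p\ell_p=1-\mu$, which gives $15(1-\mu)\le Z\le16(1-\mu)$. Finally, let
\[
\theta_p=\frac{32^ph_p}{3},\qquad \pi_p=(1-\theta_p)^{T_p},\qquad W_J=1,\qquad W_{p-1}=(1-\pi_p)W_p .
\]

\begin{algorithm}[H]
\caption{Multi-scale Frank-Wolfe algorithm}
\begin{algorithmic}[1]
\Procedure{FW-Scale}{$F,P,\mu,J$}
\State $x\gets\zero$, $t\gets0$
\For{$p=1,\ldots,J$}
\For{$k=1,\ldots,T_p$}
\State $\omega_p\gets W_p(1-\theta_p)^{T_p-k}$, \ $\omega_{p-1}\gets W_p-\omega_p$, \ $\omega_j\gets\pi_jW_j$ for $p<j\le J$
\For{each $j\in\{p-1,\ldots,J\}$ such that $2^{\max\{j-p,0\}}$ divides $k-1$}
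\State $g_j\gets\nabla F(s_jx)/(1-s_jt)$ \Comment{the other $g_j$ are kept}
\EndFor
\State choose $v\in\arg\max_{u\in P}\big\langle\sum_{j=p-1}^{J}\omega_jg_j,\,u\big\rangle$
\State $x\gets x+h_pv$, \ $t\gets t+h_p$
\EndFor
\EndFor
\State \textbf{return} $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $x(t)$ for the iterate at time $t$. We record some properties of the algorithm.
\begin{enumerate}[(1)]
\item It makes $\sum_pT_p<K$ linear maximizations. In phase $p$ it evaluates at most $T_p(2+\frac12+\frac14+\cdots)=3T_p$ gradients, so it evaluates fewer than $3K$ in total. It does not use $L$, $D$ or values of $F$.

\item We have $1\le s_j\le1+\mu/15$. Hence
\begin{equation}\label{eq:room}
1-s_jt\ \ge\ \tfrac{14}{15}(1-t)\ \ge\ \tfrac{14}{15}\mu\qquad\text{for }0\le t\le1-\mu .
\end{equation}
Convexity gives $x(t)\in tP\subseteq[0,t]^n$. Since $\zero\in P$, the output and all query points $s_jx(t)$ are feasible.

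\item The choice of $J$ gives $32^ph_p=Z4^p/64^J\le2\mu(1-\mu)$. Also $s_0^2\le1+\mu$ and $T_p\theta_p=Z2^p/3\ge\frac52\cdot2^p\ge5p$. Therefore
\begin{equation}\label{eq:param}
\theta_p\le\tfrac16,\qquad s_{p-1}s_ph_p\le 2\mu\,32^{-p}=s_{p-1}-s_p,\qquad \pi_p\le \exp(-5p).
\end{equation}
All the numbers $W_j$ and $\omega_j$ lie in $[0,1]$.

\item For each level $j\ge p-1$, phase $p$ splits into \emph{blocks} of $2^{\max\{j-p,0\}}$ consecutive iterations. Both $g_j$ and $\omega_j$ are constant in a block. A block has duration
\begin{equation}\label{eq:eta}
\eta_{j,p}=\frac{2^{\max\{j,p\}}\ell_p}{K}\le32^{-J}\le\frac\mu8 .
\end{equation}
Over a block, the iterate moves by $\eta_{j,p}v$, where $v\in P$ is the average of the directions chosen in it. If the block starts at time $t$, then (\ref{eq:room}) at time $t+\eta_{j,p}$ and (\ref{eq:eta}) give
\begin{equation}\label{eq:twostep}
s_j(t+2\eta_{j,p})\le1 .
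\end{equation}
\end{enumerate}

\subsection{Analysis}

Let $\odot$ denote the coordinatewise product and $y^+$ the coordinatewise positive part of $y$. For $y,z\in[0,1]^n$, define
\[
\Phi(y,z)=F\big((\one-x^*)\odot y+x^*\odot z\big).
\]
Then $\Phi$ is non-negative and DR-submodular on $[0,1]^{2n}$, and
\[
\Phi(x,x)=F(x),\qquad \Phi(\zero,\one)=F(x^*).
\]

\subsubsection{Two preliminary lemmas}

The first lemma collects consequences of the DR property. Parts (a)--(c) are standard; compare \citet{fmv}, \citet{fns} and \citet{bf}.

\begin{lem}\label{lem:basic}
The following hold for points of the relevant unit cubes.
\begin{enumerate}[(a)]
\item If $w_1\le w_2\le w_3$, then $\Phi(\sum_i\lambda_iw_i)\ge\sum_i\lambda_i\Phi(w_i)$ for all $\lambda_i\ge0$ with sum $1$.
\item If $w,w'$ are comparable and $\delta\in[0,1]$, then $\Phi((1-\delta)w+\delta w')\ge(1-\delta)\Phi(w)$.
\item If $\gamma,\gamma'\in[0,1]$, $y\le(1-\gamma)\one$ and $z\ge\gamma'\one$, then $\Phi(y,z)\ge\gamma\gamma'F(x^*)$.
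\item If $q\le z$, then for every $v\in[0,1]^n$,
\[
\Phi\big(q,q+v\odot(z-q)\big)\ge\Phi(q,z)-\ip{\nabla F(q)}{x^*\odot(\one-v)\odot(z-q)}.
\]
\item If $y\le q$, $y\le y'$ and $e=(y'-q)^+$, then
\[
\Phi(y',q)\ge\Phi(y,q)+\ip{\nabla F(q)}{(\one-x^*)\odot(y'-y)}-\ip{\nabla F(q)-\nabla F(q+e)}{e}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The DR property makes $\Phi$ concave on any segment with comparable endpoints. Every convex combination of $w_1$ and $w_2$ lies below $w_3$, so two applications of concavity give (a). Part (b) follows from concavity and $\Phi(w')\ge0$.

For (c), apply (b) with $w=(\zero,\one)$ and $w'=(y/(1-\gamma),\one)$ to get $\Phi(y,\one)\ge\gamma F(x^*)$. Then apply it with $w=(y,\one)$ and $w'=(y,(z-\gamma'\one)/(1-\gamma'))$ to get $\Phi(y,z)\ge\gamma'\Phi(y,\one)$. When $\gamma=1$ or $\gamma'=1$, the corresponding step is trivial.

For (d), the second argument of $\Phi$ reaches $z$ after an increase of $(\one-v)\odot(z-q)$. Along the way, $F$ is evaluated above $q$, so its gradient is at most $\nabla F(q)$.

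For (e), first increase the first argument from $y$ to $y'-e=\min\{y',q\}$. Here $F$ is evaluated below $q$, so the gain is at least $\ip{\nabla F(q)}{(\one-x^*)\odot(y'-e-y)}$. Then increase it by $e$. Now $F$ is evaluated below $q+e$, so the gain is at least $\ip{\nabla F(q+e)}{(\one-x^*)\odot e}$. Add the two gains and use $\nabla F(q)-\nabla F(q+e)\ge\zero$.
\end{proof}

Smoothness will be applied only to the \emph{overshoot} $e$ in part (e). The next lemma bounds the total overshoot independently of the number of steps.

\begin{lem}\label{lem:over}
Let $1\le a<b\le3/2$ and $\eta>0$. Suppose that $x_0\ge\zero$ and $x_{k+1}=x_k+\eta v_k$ with $v_k\in[0,1]^n$. Then
\[
\sum_k\big\|\big(2a\eta v_k-(b-a)x_k\big)^+\big\|^2\le\frac{36\,n\eta^2}{b-a}.
\]
\end{lem}
\begin{proof}
Fix a coordinate $i$. Step $k$ contributes only if $x_{k,i}<3\eta/(b-a)$. These steps form an initial segment, and their increments $\eta v_{k,i}$ sum to at most $3\eta/(b-a)+\eta\le4\eta/(b-a)$. Each of them contributes at most $9\eta\cdot\eta v_{k,i}$. Summing over $k$ and $i$ gives the bound.
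\end{proof}

\subsubsection{Bounding the increments of the Lyapunov functions}

For scales $1\le a\le b$, a time $0\le t<1/b$ and $x\in[0,t]^n$, define
\begin{equation}\label{eq:lyap}
E_{a,b}(x,t)=\frac{\Phi(ax,bx)}{a(1-bt)}-tF(x^*).
\end{equation}
The next lemma is the core of the proof. Its first part shows that a step costs only an overshoot term. Its second part shows that, at no extra cost, $E_{a,b}$ can take over some weight from the function $E_{b,c}$ one scale higher.

\begin{lem}\label{lem:step}
Let $1\le a\le b$, $t\ge0$ and $\eta>0$ satisfy $b(t+2\eta)\le1$. Let $x\in[0,t]^n$ and $v\in[0,1]^n$, and put
\[
r=1-bt,\qquad e=\big(2a\eta v-(b-a)x\big)^+,\qquad \xi=\ip{\nabla F(bx)-\nabla F(bx+e)}{e}\ge0 .
\]
Then
\begin{equation}\label{eq:step}
E_{a,b}(x+\eta v,t+\eta)\ \ge\ E_{a,b}(x,t)+\frac\eta r\ip{\nabla F(bx)}{v-x^*}-\frac{\xi}{2r}.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:cond}
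c>b,\qquad ct<1,\qquad bc\eta\le c-b,\qquad 0\le\theta\le\frac{\eta(1-ct)}{2(c-b)r}.
\end{equation}
Then (\ref{eq:step}) also holds with $E_{a,b}(x,t)$ replaced by $(1-\theta)E_{a,b}(x,t)+\theta E_{b,c}(x,t)$.
\end{lem}
\begin{proof}
Put $q=bx$, $g=\nabla F(q)$ and $r'=r-b\eta>0$, and write
\[
N=\frac{\Phi(ax,q)}{ar},\qquad G=\ip{g}{x^*\odot(\one-v)},\qquad H=rF(x^*)-G .
\]
We need a lower bound on $\Phi(a(x+\eta v),q+b\eta v)$. Its first argument is the midpoint of $ax$ and $y'=a(x+2\eta v)\in[0,1]^n$, and we treat these two endpoints separately.

Lemma~\ref{lem:basic}(b) gives $\Phi(ax,\cdot)\ge\frac ab\Phi(q,\cdot)$. With Lemma~\ref{lem:basic}(d), we obtain for $q\le z\le\one$ that
\begin{equation}\label{eq:chord}
\Phi\big(ax,q+v\odot(z-q)\big)\ge\frac ab\Big[\Phi(q,z)-\ip{g}{x^*\odot(\one-v)\odot(z-q)}\Big].
\end{equation}
Take $z=q+r\one$. Lemma~\ref{lem:basic}(c) gives $\Phi(q,z)\ge r^2F(x^*)$, so
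\begin{equation}\label{eq:far}
\Phi(ax,q+rv)\ge\frac{ar}{b}H .
\end{equation}

\emph{The endpoint $y'$.} We have $(y'-q)^+=e$, so Lemma~\ref{lem:basic}(e) gives
\[
\Phi(y',q)\ge arN+2a\eta\ip{g}{(\one-x^*)\odot v}-\xi .
\]
The point $ax+(ar/b)v$ lies in the cube, because $at+ar/b=a/b\le1$. The point $y'$ is a fraction $2b\eta/r\le1$ of the way from $ax$ to it. Lemma~\ref{lem:basic}(b) and (\ref{eq:far}) therefore give
\[
\Phi(y',q+rv)\ge\Big(1-\frac{2b\eta}{r}\Big)\frac{ar}{b}H .
\]
Since $q+b\eta v=\frac{r'}{r}q+\frac{b\eta}{r}(q+rv)$, Lemma~\ref{lem:basic}(a) yields
\begin{equation}\label{eq:upper}
\Phi(y',q+b\eta v)\ge ar'N+\frac{r'}{r}\Big(2a\eta\ip{g}{(\one-x^*)\odot v}-\xi\Big)+a\eta\Big(1-\frac{2b\eta}{r}\Big)H .
\end{equation}

\emph{The endpoint $ax$.} The same convex combination and (\ref{eq:far}) yield
\begin{equation}\label{eq:lower0}
\Phi(ax,q+b\eta v)\ge ar'N+a\eta H .
\end{equation}
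Under (\ref{eq:cond}) there is a second bound. Let $\lambda=b/(c-b)$. Then
\[
\lambda(cx-q)+(\one-q)=\one,\qquad (1+\lambda)r=1+\lambda(1-ct),\qquad b\eta(1+\lambda)\le1 .
\]
Thus $q+b\eta v$ is the convex combination of the chain
\[
q\ \le\ q+v\odot(cx-q)\ \le\ q+v\odot(\one-q)
\]
with weights $1-b\eta(1+\lambda)$, $b\eta\lambda$ and $b\eta$. Apply Lemma~\ref{lem:basic}(a), then (\ref{eq:chord}) with $z=cx$ and $z=\one$, and then the bound $\Phi(q,\one)\ge rF(x^*)$ from Lemma~\ref{lem:basic}(c):
\begin{align}
\Phi(ax,q+b\eta v)&\ge\big(1-b\eta(1+\lambda)\big)arN+a\eta\big[\lambda\Phi(q,cx)+\Phi(q,\one)-G\big]\nonumber\\
&\ge ar'N+a\eta H+ab\eta\lambda(1-ct)\Delta,\label{eq:lower1}
\end{align}
where
\[
\Delta=\frac{\Phi(bx,cx)}{b(1-ct)}-N=E_{b,c}(x,t)-E_{a,b}(x,t).
\]
Since $r'\le r$ and $b\ge1$, condition (\ref{eq:cond}) implies $0\le2r'\theta\le b\eta\lambda(1-ct)$. A convex combination of (\ref{eq:lower0}) and (\ref{eq:lower1}) therefore gives
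\begin{equation}\label{eq:lower}
\Phi(ax,q+b\eta v)\ge ar'N+a\eta H+2ar'\theta\Delta .
\end{equation}

\emph{The midpoint.} By Lemma~\ref{lem:basic}(a), we may average (\ref{eq:upper}) and (\ref{eq:lower}). Dividing by $ar'$, we get
\begin{align*}
\frac{\Phi\big(a(x+\eta v),b(x+\eta v)\big)}{ar'}
&\ge N+\theta\Delta+\frac\eta r\Big(\ip{g}{(\one-x^*)\odot v}+H\Big)-\frac{\xi}{2ar}\\
&= N+\theta\Delta+\eta F(x^*)+\frac\eta r\ip{g}{v-x^*}-\frac{\xi}{2ar}.
\end{align*}
Subtracting $(t+\eta)F(x^*)$ and using $a\ge1$ proves the second claim. The same calculation with (\ref{eq:lower0}) in place of (\ref{eq:lower}) proves the first.
\end{proof}

Level $j$ of the algorithm is tracked by
\[
E_j(t)=E_{s_{j+1},s_j}(x(t),t).
\]
By (\ref{eq:twostep}), Lemma~\ref{lem:step} applies to every block $B$ of level $j$, with $a=s_{j+1}$ and $b=s_j$. Denote the quantities in that lemma by $\eta_B,v_B,r_B,e_B,\xi_B$. Let $\omega_B$ and $g_B$ be the values of $\omega_j$ and $g_j$ during the block. Sums over $B$ run over the blocks of all levels and all phases unless stated otherwise.

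\begin{lem}\label{lem:tele}
The output $x$ of \textsc{FW-Scale} satisfies
\[
F(x)\ge\mu(1-\mu)F(x^*)-\sum_B\omega_B\xi_B .
\]
\end{lem}
\begin{proof}
Let $t_p$ be the time at which phase $p$ ends, with $t_0=0$, and define
\[
\mathcal E_p=W_pE_p(t_p)+\sum_{j=p+1}^{J}\pi_jW_jE_j(t_p),\qquad p=0,\ldots,J.
\]
Fix a phase $p$. To its blocks of level $p$ we apply the second part of Lemma~\ref{lem:step}, with $c=s_{p-1}$ and $\theta=\theta_p$. In this case $E_{b,c}$ is $E_{p-1}$. The conditions (\ref{eq:cond}) follow from (\ref{eq:room}), (\ref{eq:param}) and
\[
\frac{h_p(1-s_{p-1}t)}{2(s_{p-1}-s_p)(1-s_pt)}\ \ge\ \frac{14}{15}\cdot\frac{32^ph_p}{4\mu}\ \ge\ \theta_p .
\]
To the blocks of the other levels we apply (\ref{eq:step}). We multiply each inequality by $\omega_B$.

Put $w_k=W_p(1-\theta_p)^{T_p-k}$ for $k=0,\ldots,T_p$, and add the inequalities of levels $p$ and $p-1$ in iteration $k$. The left side is $w_kE_p+(W_p-w_k)E_{p-1}$, evaluated at the end of the iteration. The Lyapunov terms on the right side, evaluated at its start, are
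\[
w_k\big[(1-\theta_p)E_p+\theta_pE_{p-1}\big]+(W_p-w_k)E_{p-1}=w_{k-1}E_p+(W_p-w_{k-1})E_{p-1}.
\]
These inequalities telescope, with $w_0=\pi_pW_p$, $W_p-w_0=W_{p-1}$ and $w_{T_p}=W_p$. The inequalities of each level $j>p$ also telescope, since its weight is constant. Hence
\[
\mathcal E_p-\mathcal E_{p-1}\ge\sum_{B\text{ in phase }p}\omega_B\Big(\eta_B\ip{g_B}{v_B-x^*}-\frac{\xi_B}{2r_B}\Big).
\]
Regroup the inner products by iteration. An iteration contributes $h_p\langle\sum_{j\ge p-1}\omega_jg_j,v-x^*\rangle$, which is non-negative by the choice of $v$. Moreover $2r_B\ge\mu$ by (\ref{eq:room}). Summing over $p$ gives
\[
\mathcal E_J\ge\mathcal E_0-\frac1\mu\sum_B\omega_B\xi_B .
\]
Finally, $\mathcal E_0\ge0$ because $F(\zero)\ge0$, and $\mathcal E_J=F(x)/\mu-(1-\mu)F(x^*)$ because $s_J=s_{J+1}=1$.
\end{proof}

\subsubsection{The ratio and the rate}

\begin{thm}\label{thm:main}
Let $T\ge192$, and run \textsc{FW-Scale} with $\mu=1/2$ and the largest $J$ such that $3\cdot64^J\le T$. The algorithm makes at most $T$ linear maximizations and evaluates at most $T$ gradients, all at points of $P$. Under (iii-a), its output $x\in P$ satisfies
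\[
F(x)\ge\frac14F(x^*)-O\left(L\min\left\{\frac{n}{T^2},\frac{D^2}{T}\right\}\right).
\]
Under (iii-b), it satisfies
\[
F(x)\ge\frac14F(x^*)-O\left(L\min\left\{\frac{D\sqrt n}{T^{3/2}},\frac{D^2}{T}\right\}\right).
\]
The implied constants are absolute.
\end{thm}
\begin{proof}
Feasibility and the oracle counts were checked after the algorithm, and $K>T/192$. By Lemma~\ref{lem:tele}, it remains to bound $\sum_B\omega_B\xi_B$. We first estimate, for general $\mu$, the sums
\[
Q_1=\sum_B\omega_B\eta_B^2,\qquad Q_2=\sum_B\omega_B\|e_B\|^2 .
\]
Consider the blocks of level $j$ in phase $p$. They satisfy
\[
\sum\eta_B^2=\ell_p\eta_{j,p},\qquad \sum\|e_B\|^2\le\frac{576\,n}{\mu}\,32^j\eta_{j,p}^2 .
\]
For $j<J$, the inequality is Lemma~\ref{lem:over} with $b-a=\mu\,32^{-j}/16$. For $j=J$, it holds because there are $K/2^J=32^J$ blocks, each with $\|e_B\|^2\le4n\eta_{J,p}^2$.

The weight of level $j$ is at most $1$ for $j\in\{p-1,p\}$, and at most $\exp(-5j)$ for $j>p$ by (\ref{eq:param}). Substituting (\ref{eq:eta}), we obtain
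\begin{equation}\label{eq:Q}
Q_1\le\frac{C_0}{K},\qquad Q_2\le\frac{576\,C_0\,n}{\mu K^2},\qquad\text{where}\quad
C_0=\sum_{p=1}^J\ell_p^2\Big(2\cdot128^p+\sum_{j>p}128^j\exp(-5j)\Big).
\end{equation}
Since $\ell_p^2\le256^{1-p}$ and $128\exp(-5)<7/8$, we have $C_0<520$.

Now let $\mu=1/2$. We have $\zero\le e_B\le3\eta_Bv_B$, and $\|v_B\|\le D$ because $\zero\in P$. Thus also $Q_2\le9D^2Q_1$, and
\[
Q_1=O\left(\frac1T\right),\qquad Q_2=O\left(\min\left\{\frac n{T^2},\frac{D^2}T\right\}\right).
\]
Under (iii-a), $\xi_B\le L\|e_B\|^2$. Hence $\sum_B\omega_B\xi_B\le LQ_2$, which is the first claim.

Under (iii-b), let $q$ be the query point of a block $B$ of level $j$, and let $q'=q+2s_{j+1}\eta_Bv_B$. Both points belong to $P$ by (\ref{eq:twostep}), and $q+e_B\le q'$. The DR property gives
\[
\xi_B\le\ip{\nabla F(q)-\nabla F(q')}{e_B}\le3LD\,\eta_B\|e_B\| .
\]
By the Cauchy--Schwarz inequality, $\sum_B\omega_B\xi_B\le3LD\sqrt{Q_1Q_2}$, which is the second claim.
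\end{proof}

The absolute constants in this proof are large, and we have not tried to optimize them.

\section{Matching lower bounds}\label{sec:lb}

We now allow the algorithm to be randomized, to know $F$ completely, and to compute without limit. Only linear maximizations over $P$ are counted. The output need not lie in the convex hull of the oracle's answers, but an infeasible output has value zero.

\begin{thm}\label{thm:lb}
There is an absolute constant $c_0>0$ with the following property. Let $T\ge1$, $n\ge64T$, $L>0$ and $0<D\le\sqrt n$. For every algorithm that makes at most $T$ linear maximizations, some instance satisfying (i), (ii) and (iii-a) forces the expected value of the output to be at most
\[
\frac14F(x^*)-c_0L\min\left\{\frac{n}{T^2},\frac{D^2}{T}\right\}.
\]
With (iii-b) in place of (iii-a), the same holds with the bound
\[
\frac14F(x^*)-c_0L\min\left\{\frac{D\sqrt n}{T^{3/2}},\frac{D^2}{T}\right\}.
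\]
\end{thm}
\begin{proof}
\emph{The feasible sets.} Let $M=16T$ and $k=\lfloor n/(2M)\rfloor\ge n/(64T)$. Let $d$ be the power of two in $(n/4,n/2]$, so that $d>M$. Choose disjoint sets of coordinates $I_0,I_1,\ldots,I_M$ with $|I_0|=d$ and $|I_i|=k$ for $i\ge1$. Let $u_1,\ldots,u_M$ be distinct non-constant rows of the Sylvester--Hadamard matrix of order $d$, placed on $I_0$ and extended by zero. They have entries $\pm1$ on $I_0$, and they are orthogonal to each other and to $\one_{I_0}$. Put
\[
\rho=\min\Big\{1,\frac{D}{2\sqrt k}\Big\},\qquad \sigma=\rho\sqrt k\ \ge\ \frac18\min\Big\{\sqrt{\frac nT},D\Big\},\qquad
v_i=\rho\one_{I_i}+\frac{D}{2\sqrt n}(\one_{I_0}+u_i).
\]
Then $v_i\in[0,1]^n$ and $\|v_i\|^2=\sigma^2+D^2d/(2n)\le D^2/2$. Since these vectors are non-negative, $\|v_i-v_j\|\le D$. For every $S\subseteq\{1,\ldots,M\}$, the set
\[
P_S=\operatorname{conv}\big(\{\zero\}\cup\{v_i:i\in S\}\big)
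\]
therefore satisfies (i).

\emph{The objective.} For a constant $\Lambda>0$ to be chosen below, let
\[
F(x)=\Lambda\sum_{l\in I_1\cup\cdots\cup I_M}\ \int_0^{x_l}\Big(\frac\rho M-s\Big)^+ds .
\]
This function satisfies (ii). Each set $I_i$ with $i\ge1$ contributes at most $V=\Lambda\sigma^2/(2M^2)$. The feasible point $\frac1M\sum_{i\in S}v_i$ attains this amount for every $i\in S$. Hence $\max_{P_S}F=|S|V$.

\emph{The value of the output.} Include each index in $S$ independently with probability $1/2$. Given a linear objective $g$, the oracle lists the indices with $\ip{g}{v_i}>0$ in decreasing order of $\ip{g}{v_i}$, breaking ties by index. It inspects them in turn and returns the first $v_i$ with $i\in S$, or $\zero$ if there is none. This answer is a maximizer over $P_S$.

Condition on the algorithm's random choices and on the outcomes of all inspections. This fixes the output $x$. At most $T$ inspected indices belong to $S$, and each uninspected index still belongs to $S$ independently with probability $1/2$. A point of $P_S$ vanishes on $I_i$ for every $i\in\{1,\ldots,M\}\setminus S$. So if $x$ is non-zero on $I_i$ for exactly $m$ uninspected indices $i$, it is feasible with probability at most $2^{-m}$, and its value is then at most $(T+m)V$. The expected value of the output is thus at most $\max_{m}2^{-m}(T+m)V\le(T+\frac12)V$.

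On the other hand, the expectation of $\frac14\max_{P_S}F$ is $MV/8=2TV$. For some $S$, the expected value of the output therefore falls short of $\frac14F(x^*)$ by at least
\begin{equation}\label{eq:gap}
\frac{TV}{2}=\frac{\Lambda\sigma^2}{1024\,T}.
\end{equation}

\emph{Smoothness.} With $\Lambda=L$, condition (iii-a) holds, and (\ref{eq:gap}) gives the first claim. For the second claim, take $\Lambda=LD/(4\sigma)$. Any $x,y\in P_S$ satisfy $x-y=\sum_i\lambda_iv_i$ for some $\lambda\in\mathbb R^M$. The coordinates in $I_1,\ldots,I_M$ give the first inequality below, and orthogonality on $I_0$ gives the second:
\[
\|\nabla F(x)-\nabla F(y)\|\le\Lambda\sigma\|\lambda\|=\frac{LD}{4}\|\lambda\|,\qquad
\|x-y\|\ge\frac{D\sqrt d}{2\sqrt n}\|\lambda\|\ge\frac D4\|\lambda\| .
\]
Thus (iii-b) holds, and (\ref{eq:gap}) equals $LD\sigma/(4096\,T)$.
\end{proof}

\section{Conclusions}\label{sec:con}

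When $\zero\notin P$, the optimal ratio is $(1-m)/4$, where $m=\min_{z\in P}\|z\|_\infty$ \citep{du,mf}. The quadratic rate extends to this case if gradients may be evaluated outside $P$.

\begin{cor}
Drop the requirement $\zero\in P$, assume (iii-a), and suppose that $\nabla F$ can be evaluated on all of $[0,1]^n$. Let a point $z\in P$ with $\|z\|_\infty=m<1$ be given, and let $T\ge192\,(16/(1-m))^{3/2}$. Then $T$ gradients and $T$ linear maximizations suffice to find $x\in P$ with
\[
F(x)\ge\frac{1-m}{4}F(x^*)-O\left(\frac{nL}{(1-m)T^2}\right).
\]
\end{cor}
\begin{proof}
Let $R=1-m/2$ and $\widetilde F(y)=F(z/2+Ry)$. This function is non-negative, DR-submodular and $L$-smooth on $[0,1]^n$. By Lemma~\ref{lem:basic}(c),
\[
\widetilde F(x^*)=\Phi(z/2,\ z/2+R\one)\ge R^2F(x^*).
\]
Run \textsc{FW-Scale} on $\widetilde F$ and $P$, with $\mu=1-\frac1{2R}=\frac{1-m}{2-m}$ and with $J$ as in Theorem~\ref{thm:main}. The bound on $T$ ensures $16^J\ge8/\mu$. The output $y$ lies in $(1-\mu)P$, so $x=z/2+Ry\in\frac12P+\frac12P=P$.

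The proofs of Lemma~\ref{lem:tele} and of (\ref{eq:Q}) use neither $\zero\in P$ nor the optimality of $x^*$; they need only $x^*\in P$. Applied to $\widetilde F$, they give
\[
F(x)=\widetilde F(y)\ge\mu(1-\mu)R^2F(x^*)-O\left(\frac{nL}{\mu T^2}\right).
\]
It remains to note that $\mu(1-\mu)R^2=(1-m)/4$ and $\mu\ge(1-m)/2$.
\end{proof}

Two questions remain. Can the corollary be obtained with feasible queries only? And what is the optimal rate when $T$ is larger than the dimension, where Theorem~\ref{thm:lb} does not apply?

\end{document}
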